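\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\Os}{O_*(u)}

\title{Finite-Precision Conjugate Gradients:\\
The Sharp Trade-off Between Bits and Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Conjugate Gradient (CG) method solves a positive definite system of order
$n$ within $n$ steps in exact arithmetic. In floating-point arithmetic, the
precision needed for a backward error $\varepsilon$ depends on the number
$k\ge n$ of steps allowed. For condition numbers at most $K$, we prove that
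the worst-case number of significand bits is
\[
 n\,\varphi(k/n)\log_2\min\{K,1/\varepsilon\}
 +O\bigl(\log k\,\log(K/\varepsilon)+k\log k\bigr),
\]
where $\varphi$ is an explicit convex, piecewise linear function. It satisfies
$\varphi(1)=1$, $\varphi(2)=2-\sqrt3$, and $\varphi(x)\sim(\ln x)^{-2}$.
The upper bound holds in the standard rounding model and includes a computable
stopping test. It sharpens Sinha's $O(n^3\log(nK/\varepsilon))$ bound for
$k=n$ and extends it to every larger budget. The lower bound holds for the
Hestenes--Stiefel recurrence with rounding to nearest and explicit
representable data. Its proof uses a conserved quantity of the recurrence,
which a prescribed rounding error in the first step makes nonzero for the
rest of the computation.
\end{abstract}

\section{Introduction}

Consider a linear system $Ax=b$ with a symmetric positive definite matrix
$A\in\R^{n\times n}$ and $b\ne0$. In exact arithmetic, the $j$th residual of
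the CG method \cite{HS} is $\pi_j(A)r_0$ for a polynomial $\pi_j$ of degree
$j$ with $\pi_j(0)=1$. One root at each eigenvalue is enough for termination.
With rounding errors, an eigenvalue may consume several roots, and
convergence is delayed. We measure the quality of an iterate by its backward
error
\[
 \eta(x)=\frac{\|b-Ax\|}{\|A\|\|x\|+\|b\|}.
\]
Throughout, norms are Euclidean or spectral, $\kappa_2(A)=\|A\|\|A^{-1}\|$,
and $\log$ has base two.

Problem 2.17 of the Simons workshop report \cite{Simons} concerns the
precision that guarantees a small backward error within $n$ steps. Sinha
\cite[Theorem~4 and Corollary~2]{Sinha} proved that
$O(n^3\log(nK/\varepsilon))$ bits give $\eta\le\varepsilon$ when
$\kappa_2(A)\le K$. He also showed that $\log K-O(1)$ bits are necessary
\cite[Corollary~3]{Sinha}. In his experiments, budgets of $2n$ or $6n$ steps
reduce the precision to a level that hardly depends on $n$. This suggests
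studying the precision as a function of the budget.

The main tool for such questions goes back to Paige \cite{Paige76} and
Greenbaum \cite{Greenbaum}. A computed Lanczos recurrence is an exact one for
a larger matrix whose eigenvalues lie in short intervals around those of $A$;
see also \cite{GS}. Chen \cite{Chen}, building on \cite{Paige10}, obtained
intervals of width proportional to the local error. Notay \cite{Notay}
analyzed the additional steps caused by isolated eigenvalues. Greenbaum's
theorem in the form \cite[Theorem~2]{MMS}, applied to an interpolating
polynomial, already points to a sufficient precision of order
$n\log K+\log(1/\varepsilon)$ for $n$ steps. Musco, Musco, and Sidford
\cite[Theorem~3]{MMS} found spectra for which every polynomial that is
accurate on the intervals has high degree. They noted that this limits the
method of analysis and does not give a lower bound for the algorithm.

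We determine the leading term of the precision, including its constant. For
integers $J\ge2$ and real $x\ge1$, put
\begin{equation}
 H_J=\sum_{\nu=1}^{J-1}\frac1{\sqrt{\nu(\nu+1)}},\qquad
 \varphi(x)=\max_{J\ge2}\frac{1-x/J}{H_J^2},\qquad
 \Phi(n,k)=n\,\varphi(k/n).
 \label{eq:Phi}
\end{equation}
Theorem~\ref{thm:main} states that the number of bits needed for
$\eta\le\varepsilon$ within $k\ge n$ steps is
\[
 \Phi(n,k)\log\min\{K,1/\varepsilon\}
 +O\bigl(\log k\,\log(K/\varepsilon)+k\log k\bigr).
\]
For example, let $K=1/\varepsilon$ grow faster than every power of $n$.
Budgets of $n$, $2n$, and $6n$ steps then require about $1$, $0.268$, and
$0.081$ times $n\log(1/\varepsilon)$ bits. No fixed multiple of $n$ steps
removes the factor $n$ from the worst-case precision.

The upper bound combines the enlarged model with an allocation of multiple
roots to the eigenvalues. A shift of the spectrum replaces $K$ by roughly
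$1/\varepsilon$ when the latter is smaller. Derezi\'nski, Nakatsukasa, and
Rebrova \cite{DNR} obtain backward-error bounds by solving a shifted system.
Here the shift occurs only in the proof.

For the lower bound, we must exclude the possibility that deterministic
rounding errors are repeatedly favorable. We attach to each eigenvalue a
quantity that exact CG steps conserve and that vanishes at the start. A block
of order $O(\log k)$ produces one comparatively large error in the first
matrix-vector product. This moves the conserved quantities so far from zero
that the later errors cannot bring them back. The corresponding components
can then never become too small, which forces the same allocation of roots as
in the upper bound.

\section{Floating-point model and algorithms}
\label{sec:model}

Let $\F$ be the set of binary numbers with $p$ significand bits, and let
$u=2^{-p}$. The \emph{reference arithmetic} rounds to nearest with ties to
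even and has an unbounded exponent range. It rounds every product before the
following addition, and it accumulates inner products and matrix rows from
left to right. As in \cite{Sinha}, the Hestenes--Stiefel recurrence starts
from $r_0=p_0=\fl(b-Ax_0)$, and step $j$ computes
\begin{equation}
\begin{aligned}
 q_j&=\fl(Ap_j),&
 a_j&=\fl\bigl(\fl(r_j^Tr_j)/\fl(q_j^Tp_j)\bigr),\\
 x_{j+1}&=\fl(x_j+a_jp_j),&
 r_{j+1}&=\fl(r_j-a_jq_j),\\
 \beta_{j+1}&=\fl\bigl(\fl(r_{j+1}^Tr_{j+1})/\fl(r_j^Tr_j)\bigr),&
 p_{j+1}&=\fl(r_{j+1}+\beta_{j+1}p_j).
\end{aligned}
\label{eq:cg}
\end{equation}
This section and the next use only the weaker assumption that each scalar
operation satisfies
\begin{equation}
 |\fl(x)-x|\le u|x|+u,
 \label{eq:model}
\end{equation}
which allows underflow. The order of accumulation is then arbitrary.

The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants. Each
argument has a size parameter $G$, and $\Os$ denotes a quantity of norm at
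most $G^Cu$. We always have $u\le G^{-C_0}$ with an absolute constant $C_0$
that is chosen last. Hence every term $\Os$ is smaller than any fixed
negative power of $G$ with which it is compared.

\subsection{Rescaled variables and residual polynomials}

From the stored quantities, define in exact arithmetic
\[
 \rho_j=\|r_j\|,\qquad y_j=p_j/\rho_j^2,\qquad \alpha_j=a_j\rho_j^2,
\]
and the polynomials
\begin{equation}
 \pi_0=1,\qquad \chi_j=\sum_{i=0}^j\frac{\pi_i}{\rho_i^2},\qquad
 \pi_{j+1}(z)=\pi_j(z)-\alpha_jz\chi_j(z).
 \label{eq:poly}
\end{equation}
Let $Z$ be the lower bidiagonal matrix of order $j$ with diagonal $1$ and
subdiagonal $-1$, and put
\begin{equation}
 T_j=\diag(\rho_i)\,Z\,\diag(\alpha_i^{-1})\,Z^T\diag(\rho_i),
 \qquad 0\le i<j.
 \label{eq:T}
\end{equation}
Since $\pi_i=\rho_i^2(\chi_i-\chi_{i-1})$, we have
\begin{equation}
 z\,\frac{\pi_i}{\rho_i}
 =\rho_i\left(\frac{\pi_i-\pi_{i+1}}{\alpha_i}
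 -\frac{\pi_{i-1}-\pi_i}{\alpha_{i-1}}\right),
 \label{eq:three}
\end{equation}
where the last fraction is omitted for $i=0$. This is the three-term
recurrence of the tridiagonal matrix \eqref{eq:T}. When the $\alpha_i$ are
positive, the roots of $\pi_j$ are therefore the eigenvalues of $T_j$ and are
positive. By \eqref{eq:T} and the min--max principle, multiplying the
$\alpha_i$ and $\rho_i$ by factors $1+\Os$ multiplies each of the ordered
roots by a factor $1+\Os$.

\subsection{Local relations}

The next lemma collects local properties of the kind studied in
\cite{Paige76,Greenbaum,ST}. Polynomial losses in $G$ are harmless for our
purpose, so the proof is short.

\begin{lemma}[Local relations for the computed recurrence]
\label{lem:local}
Let $G\ge\max\{16,n,k+1\}$, let $B$ be symmetric with spectrum in
$[G^{-1},G]$, and let $\rho_0,\|x_0\|\le G$. Suppose that $j\le k$ and
\[
 \rho_i\ge G^{-1},\qquad \|q_i-Bp_i\|\le G^3u(1+\|p_i\|)
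 \qquad(0\le i\le j).
\]
Then the divisors in steps $0,\ldots,j$ are positive. For $i\le j$, the
numbers $\alpha_i$, $\alpha_i^{-1}$, $\|y_i\|$, $\rho_{i+1}$, and
$\|x_{i+1}\|$ lie in $[0,G^{15}]$, and
\begin{equation}
\begin{aligned}
 \alpha_i&=1/(y_i^TBy_i)+\Os,& x_{i+1}&=x_i+\alpha_iy_i+\Os,\\
 r_{i+1}&=r_i-\alpha_iBy_i+\Os,& y_i&=y_{i-1}+r_i/\rho_i^2+\Os,
\end{aligned}
\label{eq:shears}
\end{equation}
with $y_{-1}=0$. If $E_i=r_i^TB^{-1}r_i$, then
\begin{equation}
 E_{i+1}=E_i-\alpha_i+\Os,\quad
 r_{i+1}+Bx_{i+1}=r_0+Bx_0+\Os,\quad
 r_{i+1}^Tr_i=\Os.
 \label{eq:energy}
\end{equation}
Finally, the matrix $V=[r_0/\rho_0,\ldots,r_j/\rho_j]$ satisfies
\begin{equation}
 BV=VT_{j+1}-(\rho_j/\alpha_j)\,r_{j+1}e_{j+1}^T+\Os.
 \label{eq:lanczos}
\end{equation}
\end{lemma}

\begin{proof}
We show by induction on $i\le j$ that
\begin{equation}
 \rho_i\le G^3,\qquad \|y_i\|\le G^3,\qquad \|x_i\|\le G^{15},\qquad
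 |r_i^Ty_i-1|\le1/2.
 \label{eq:ind}
\end{equation}
These bounds hold at $i=0$. They imply $\|y_i\|\ge G^{-4}$ and
$G^{-9}\le y_i^TBy_i\le G^7$. Thus all operands in step $i$ are bounded by a
fixed power of $G$, and the exact divisors $\rho_i^2$ and $p_i^TBp_i$ are at
least $G^{-13}$. The usual error bounds for inner products and vector updates
\cite[Chap.~3]{Higham} give the first three relations in \eqref{eq:shears},
and the fourth at index $i+1$ if $i<j$. Their exponents do not depend on $i$.
In particular, $G^{-8}\le\alpha_i\le G^{10}$. Substitution gives
\[
 r_{i+1}^Ty_i=r_i^Ty_i-1+\Os,\qquad
 E_{i+1}=E_i-\alpha_i(2r_i^Ty_i-1)+\Os,
\]
and $r_{i+1}^Ty_{i+1}=r_{i+1}^Ty_i+1+\Os$ if $i<j$. These errors accumulate
additively over at most $G$ steps. Hence $E_{i+1}\le E_0+1\le2G^3$,
$\rho_{i+1}^2\le2G^4$, and $\|x_{i+1}\|\le G^{15}$. For $i<j$ we also get
$\|y_{i+1}\|\le G^2+1$ and $r_{i+1}^Ty_{i+1}=1+\Os$. This completes the
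induction. It also proves $r_{i+1}^Ty_i=\Os$ and the first two relations in
\eqref{eq:energy}.

Put $\omega_i=r_{i+1}^Tr_i/\alpha_i$. Since $r_0=\rho_0^2y_0$, we have
$\omega_0=\Os$. For $i\ge1$, the relation
$By_i=(r_i-r_{i+1})/\alpha_i+\Os$ and the preceding inner products give
\[
 y_{i-1}^TBy_i=\omega_i/\rho_i^2+\Os,\qquad
 y_i^TBy_{i-1}=\omega_{i-1}/\rho_i^2+\Os.
\]
Symmetry of $B$ yields $\omega_i=\omega_{i-1}+\Os$, and summation proves the
third relation. Applying $B$ to $r_i/\rho_i=\rho_i(y_i-y_{i-1})+\Os$ gives
the vector form of \eqref{eq:three}, which is \eqref{eq:lanczos}.
\end{proof}

\section{Sufficient precision for a backward-error bound}
\label{sec:upper}

\subsection{Allocation of multiple roots}

A root at a small eigenvalue makes the residual polynomial larger near every
large eigenvalue. Additional roots near the large eigenvalue compensate for
this growth. The next lemma counts them on a logarithmic scale. Note that
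$H_J^2\ge\sum_{\nu<J}1/(\nu(\nu+1))=1-1/J$, with equality at $J=2$.
Consequently, $0<\Phi(n,k)\le\Phi(n,n)=n$.

\begin{lemma}[Multiplicities within a prescribed degree]
\label{lem:mult}
Let $k\ge n\ge n'$ and $\ell>0$. Suppose $t_1<\cdots<t_{n'}\le t_1+\ell$, and
put $L=\Phi(n,k)\ell$. There are positive integers $d_1,\ldots,d_{n'}$ with
\[
 \sum_ld_l\le k,\qquad
 \sum_{m<l}d_m(t_l-t_m)\le d_lL\quad(1\le l\le n').
\]
\end{lemma}

\begin{proof}
Choose successively the least positive integers that satisfy the second
condition. They are nondecreasing. Let $J=d_{n'}$, and let $N_\nu$ be the sum
of those $d_l$ that are at most $\nu$. Suppose that $N_J>k$. Then $J\ge2$.

The function $S(t)=\sum_md_m\max\{t-t_m,0\}$ has $S(t_1)=0$ and
$S(t_{n'})>(J-1)L$. If $S(t)\le\nu L$, then $d_m\le\nu$ whenever $t_m\le t$,
so the right derivative of $S$ at $t$ is at most $N_\nu$. The passage of $S$
from $(\nu-1)L$ to $\nu L$ thus takes an interval of length at least
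$L/N_\nu$. It follows that $\sum_{\nu<J}1/N_\nu\le\ell/L=1/\Phi(n,k)$.
Summation by parts, with $N_0=0$, gives
\begin{equation}
 n'=\sum_{\nu=1}^J\frac{N_\nu-N_{\nu-1}}{\nu}
 =\sum_{\nu<J}\frac{N_\nu}{\nu(\nu+1)}+\frac{N_J}J.
 \label{eq:parts}
\end{equation}
By the Cauchy--Schwarz inequality,
\[
 H_J^2\le\sum_{\nu<J}\frac1{N_\nu}\sum_{\nu<J}\frac{N_\nu}{\nu(\nu+1)}
 <\frac{n-k/J}{\Phi(n,k)},
\]
which contradicts \eqref{eq:Phi}.
\end{proof}

\subsection{The enlarged model and the stopping test}

We use the following form of Greenbaum's theorem. It is the case of block
size one in \cite[Theorem~6]{Sinha}, with the constants rounded up. The
scalar construction is due to Chen \cite{Chen}.

\begin{proposition}[Enlarged symmetric model \cite{Chen,Sinha}]
\label{prop:model}
Let $A$ be symmetric and let $T$ be symmetric tridiagonal of order $N$.
Suppose that $V=[v_1,\ldots,v_N]$ has unit columns and $AV=VT+we_N^T+F$. Let
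$e$ bound $\|F\|$, $|v_N^Tw|$, and every $|T_{i,i+1}v_i^Tv_{i+1}|$. Then there
are a symmetric matrix $\widehat A$, a matrix $\widehat V$ with orthonormal
columns, and a vector $\widehat w$ such that
\[
 \widehat A\widehat V=\widehat VT+\widehat we_N^T,\qquad
 \|\widehat A-I_N\otimes A\|\le36N^{5/2}e.
\]
\end{proposition}

We also retain the stopping test of \cite{Sinha}. Let $\varepsilon_0$ be the
power of two in $(\varepsilon/2,\varepsilon]$. Before step $j$, evaluate
\begin{equation}
 \|b-Ax_j\|^2-\frac{\varepsilon_0^2}4\|x_j\|^2,
 \label{eq:test}
\end{equation}
and accept $x_j$ if the computed value is at most $-\varepsilon_0^2/256$. The
two constants in this test are assumed to be representable.

\begin{theorem}[Sufficient precision for $k$ steps]
\label{thm:upper}
There is an absolute constant $C_0$ with the following property. Let
$2\le n\le k$, $K\ge2$, and $0<\varepsilon\le1$. Let $A$, $b$, and $x_0$ be
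floating-point data, where $A$ is symmetric positive definite,
$\kappa_2(A)\le K$, and $\|A\|,\|b\|\in[1/2,1]$. Put
\[
 G=\frac{44kK}{\varepsilon_0}\max\left\{1,\frac{\|b-Ax_0\|}{\|b\|}\right\}.
\]
Suppose that \eqref{eq:model} holds for all results of magnitude at most
$G^{C_0}$ and that
\begin{equation}
 p\ge\Phi(n,k)\log\min\{K,45k/\varepsilon_0\}+C_0\log G.
 \label{eq:upper}
\end{equation}
Then \eqref{eq:cg} runs without breakdown until the test accepts an iterate
$x_j$ with $j\le k$. This iterate satisfies
$\|b-Ax_j\|\le\varepsilon\|A\|\|x_j\|$, and hence $\eta(x_j)\le\varepsilon$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:local} with $B=A$. Its conditions on the initial data
and the products follow from the choice of $G$, and $r_0=b-Ax_0+\Os$. Suppose
that $\rho_i\ge G^{-1}$ for $i<j$. Then $\|x_j\|\le G^{15}$ and
$b-Ax_j=r_j+\Os$. The error in evaluating \eqref{eq:test} is $\Os$, which is
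below $\varepsilon_0^2/256$. An accepted iterate therefore has
$\|b-Ax_j\|\le\varepsilon_0\|x_j\|/2$, as required.

Conversely, if $\|b-Ax_j\|\le\varepsilon_0\|x_j\|/4$, then $\|x_j\|\ge2/5$.
The value of \eqref{eq:test} is then at most $-0.03\varepsilon_0^2$, and the
test accepts. At a rejected iterate, the reverse inequality and
$\|x_j\|\ge1/2-\|b-Ax_j\|$ give $\|b-Ax_j\|\ge\varepsilon_0/10$. Thus
\begin{equation}
 \rho_j\ge\varepsilon_0/11\ge G^{-1},\qquad
 \|x_j\|\le5\rho_j/\varepsilon_0.
 \label{eq:reject}
\end{equation}
By induction, there is no breakdown before acceptance. Assume now that
$x_0,\ldots,x_k$ are all rejected. We derive a contradiction by evaluating
polynomials at $-\sigma$, where $\sigma=\varepsilon_0/(44k)$.

For $i<j\le k$, put $S_{ij}=\alpha_i+\cdots+\alpha_{j-1}$. Convexity gives
$E_i-E_j\le2r_i^TA^{-1}(r_i-r_j)$. By \eqref{eq:energy} and
\eqref{eq:reject},
\[
 S_{ij}\le2r_i^T(x_j-x_i)+\Os\le11\rho_i(\rho_i+\rho_j)/\varepsilon_0.
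\]
Let $\bar\rho_i=\min_{l\le i}\rho_l$. Since $S_{ij}$ increases when $i$
decreases, we may apply this estimate at the minimizing index and obtain
$S_{ij}\le11\bar\rho_i(\bar\rho_i+\rho_j)/\varepsilon_0$. We claim that
\begin{equation}
 0<\pi_j(-\sigma)\le2\rho_j/\bar\rho_j\qquad(0\le j\le k).
 \label{eq:shift}
\end{equation}
Indeed, \eqref{eq:poly} and induction on $j$ give
\[
 \pi_j(-\sigma)=1+\sigma\sum_{i<j}\frac{S_{ij}\pi_i(-\sigma)}{\rho_i^2}
 \le1+\frac{22\sigma}{\varepsilon_0}\sum_{i<j}\frac{\bar\rho_i+\rho_j}{\rho_i}
 \le1+\frac{44k\sigma}{\varepsilon_0}\,\frac{\rho_j}{\bar\rho_j}
 \le\frac{2\rho_j}{\bar\rho_j}.
\]

Apply Proposition~\ref{prop:model} to \eqref{eq:lanczos} with $j=k$. By
\eqref{eq:energy}, we may take $e=\Os$. Every eigenvalue of $\widehat A$ is
then within $\delta=\Os$ of an eigenvalue of $A$. Let $\widehat v$ be the
first column of $\widehat V$, and let $P_j=\rho_0\pi_j/\rho_j$. By
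\eqref{eq:three}, the columns of $\widehat V$ are $P_j(\widehat A)\widehat v$
for $0\le j\le k$. By \eqref{eq:shift}, $|P_j(-\sigma)|\le2G^2$. Expanding a
polynomial $\psi$ of degree at most $k$ in the $P_j$ and using the
Cauchy--Schwarz inequality, we find
\begin{equation}
 |\psi(-\sigma)|\le2G^2\sqrt{k+1}\,\|\psi(\widehat A)\widehat v\|
 \le G^3\|\psi(\widehat A)\|.
 \label{eq:christoffel}
\end{equation}

Let $\lambda_1<\cdots<\lambda_{n'}$ be the distinct eigenvalues of $A$. Apply
Lemma~\ref{lem:mult} with $t_l=\log(\lambda_l+\sigma)$ and
$\ell=\log\min\{K,45k/\varepsilon_0\}$, and set
\[
 \psi(z)=\prod_m\left(\frac{\lambda_m-z}{\lambda_m+\sigma}\right)^{d_m}.
\]
Then $\psi(-\sigma)=1$. If $|z-\lambda_l|\le\delta$, the fraction with $m=l$
has modulus at most $\delta/\sigma$. Each other fraction has modulus at most
$(1+\delta/\sigma)\max\{1,2^{t_l-t_m}\}$. Hence
\[
 |\psi(z)|\le(1+\delta/\sigma)^k\bigl(2^L\delta/\sigma\bigr)^{d_l}.
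\]
Condition \eqref{eq:upper} gives $2^L\delta/\sigma\le G^{-5}$ for large
$C_0$. Thus $\|\psi(\widehat A)\|\le2G^{-5}$, contrary to
\eqref{eq:christoffel}.
\end{proof}

\section{Necessary precision under rounding to nearest}
\label{sec:lower}

This section proves that the coefficient $\Phi(n,k)$ is attained. We choose
only the data. Every rounding error is the one that the reference arithmetic
produces.

\begin{theorem}[A system on which $k$ steps do not suffice]
\label{thm:lower}
There is an absolute constant $C_0$ with the following property. Let
$2\le n\le k$ and $G\ge2$, and let the integer $p$ satisfy
\begin{equation}
 C_0(\log G+k\log k)\le p\le\bigl(\Phi(n,k)-C_0\log k\bigr)\log G-C_0k\log k.
 \label{eq:range}
\end{equation}
Then there are a symmetric positive definite $A\in\F^{n\times n}$ with
$\kappa_2(A)\le G$ and a vector $b\in\F^n$ for which \eqref{eq:cg}, executed
from $x_0=0$ in the reference arithmetic, completes $k$ steps with
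$\eta(x_j)>1/G$ for $0\le j\le k$.
\end{theorem}

\subsection{A conserved quantity}

Write $v(l)$ for component $l$ of a vector $v$. Let $D=\diag(\lambda_l)$ be
positive definite. By \eqref{eq:shears}, an exact CG step for $D$ consists of
the two maps
\begin{equation}
 (r,y)\mapsto\Bigl(r-\frac{Dy}{y^TDy},\ y\Bigr),\qquad
 (r,y)\mapsto\Bigl(r,\ y+\frac r{r^Tr}\Bigr),
 \label{eq:half}
\end{equation}
which we call half-steps. For a simple eigenvalue $\lambda_m$, define
\begin{align}
 I_m^\pm(r,y)
 &=y(m)^2\|r\|^2\mp r(m)y(m)
 +\sum_{l\ne m}\frac{\lambda_l\bigl(r(m)y(l)-r(l)y(m)\bigr)^2}
 {\lambda_m-\lambda_l}\label{eq:I}\\
 &=r(m)^2y(m)^2\mp r(m)y(m)\notag\\
 &\quad+\sum_{l\ne m}
 \frac{\lambda_lr(m)^2y(l)^2+\lambda_mr(l)^2y(m)^2
 -2\lambda_lr(m)y(m)r(l)y(l)}{\lambda_m-\lambda_l}.
 \label{eq:Iexp}
\end{align}
These expressions resemble Uhlenbeck's integrals of the Neumann system. The
generating-function argument below is the classical one for integrals of that
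type; see \cite{Moser,MV}.

\begin{lemma}[Conservation under exact half-steps]
\label{lem:conserved}
The value of $I_m^-$ after the first map in \eqref{eq:half} equals the value
of $I_m^+$ before it. The value of $I_m^+$ after the second map equals the
value of $I_m^-$ before it. No orthogonality between $r$ and $y$ is required.
Moreover, $I_m^+(r,r/\|r\|^2)=0$.
\end{lemma}

\begin{proof}
Put
\[
 X(z)=\sum_l\frac{r(l)^2}{z-\lambda_l},\qquad
 Y(z)=\sum_l\frac{\lambda_ly(l)^2}{z-\lambda_l},\qquad
 S^\pm(z)=\pm\frac12+\sum_l\frac{\lambda_lr(l)y(l)}{z-\lambda_l}.
\]
The residue of $zXY-(S^\pm)^2$ at $\lambda_m$ is $\lambda_mI_m^\pm$. We use
the identity $\lambda/(z-\lambda)=z/(z-\lambda)-1$. Under the first map, with
$\alpha=1/(y^TDy)$, the function $Y$ is unchanged and
\[
 X_{\rm new}=X-2\alpha S^++\alpha^2zY,\qquad S^-_{\rm new}=S^+-\alpha zY.
\]
Thus $zX_{\rm new}Y-(S^-_{\rm new})^2=zXY-(S^+)^2$. Under the second map,
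with $\gamma=1/(r^Tr)$, the function $X$ is unchanged and
\[
 Y_{\rm new}=Y+2\gamma S^-+\gamma^2zX,\qquad S^+_{\rm new}=S^-+\gamma zX.
\]
Thus $zXY_{\rm new}-(S^+_{\rm new})^2=zXY-(S^-)^2$. Taking residues proves
both conservation statements. The last assertion follows from \eqref{eq:I}.
\end{proof}

A nonzero value of $I_m^\pm$ keeps the pair $(r(m),y(m))$ away from zero. The
next lemma turns such a lower bound into a bound for a perturbed recurrence.

\begin{lemma}[Perturbation of a solution that stays away from zero]
\label{lem:transfer}
Let $\Gamma\ge\max\{2,N\}$ and $0<\delta\le1$. Let $M_0,\ldots,M_{N-1}$ be
real $2\times2$ matrices with determinant one and norm at most $\Gamma$.
Suppose that real vectors satisfy $v_{i+1}=M_iv_i$ and
$\delta\le\|v_i\|^2\le\Gamma^2$ for all $i$. If complex matrices $M_i'$
satisfy $\|M_i'-M_i\|\le\delta/(6\Gamma^5)$, then
$\|M_{N-1}'\cdots M_0'v_0\|\le2\Gamma$.
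\end{lemma}

\begin{proof}
Let $v_i^*$ be orthogonal to $v_i$ with $\det[v_i,v_i^*]=1$, so that
$\|v_i^*\|=1/\|v_i\|$. Since $\det M_i=1$, we have
$M_iv_i^*=v_{i+1}^*+\gamma_iv_{i+1}$ with $|\gamma_i|\le\Gamma/\delta$. The
product $M_{j-1}\cdots M_i$ sends $v_i$ to $v_j$ and $v_i^*$ to
$v_j^*+(\gamma_i+\cdots+\gamma_{j-1})v_j$. Its norm is therefore at most
$2\Gamma/\sqrt\delta+\Gamma^4/\delta\le3\Gamma^4/\delta$. The vectors
$v_j'=M_{j-1}'\cdots M_0'v_0$ satisfy
\[
 v_j'=v_j+\sum_{i<j}M_{j-1}\cdots M_{i+1}(M_i'-M_i)v_i'.
\]
Hence $\max_j\|v_j'\|\le\Gamma+\frac12\max_j\|v_j'\|$.
\end{proof}

\subsection{The matrix and its rounded products}

Assume \eqref{eq:range}. Let $W$ be the power of two in $[k,2k)$, and put
\[
 \mu=W^{-6},\qquad c=W^{22},\qquad h=57\log W.
\]
Since $n\ge\Phi(n,k)>C_0\log k$, the number $W$ exceeds any absolute constant
needed below. The matrix $A$ will be the direct sum of an auxiliary block of
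order $2h+5$ and a diagonal matrix.

\paragraph{Group sizes.}
We imitate the case of equality in Lemma~\ref{lem:mult}. Put
$n''=n-2h-7-\ln k$. Restricting the maximum in \eqref{eq:Phi} to $J\le k$
lowers $\Phi(n,k)$ by at most $H_k^{-2}\le2$. Since every $H_J^{-2}$ is at
most $2$, there is an integer $J_0\in[2,k]$ with
\[
 \Phi_0:=\frac{n''-k/J_0}{H_{J_0}^2}\ge\Phi(n,k)-C\log k>0.
\]
Define the nondecreasing targets
\[
 N_\nu^*=\min\bigl\{\Phi_0H_{J_0}\sqrt{\nu(\nu+1)},\,k+1\bigr\}
 \quad(\nu<J_0),\qquad N_{J_0}^*=k+1.
\]
Choose successively the least integers $n_\nu\ge0$ for which
$N_\nu:=\sum_{i\le\nu}in_i\ge N_\nu^*$. Then $n_1\ge1$ and
$N_\nu<N_\nu^*+\nu$. The summation in \eqref{eq:parts} gives
$\sum_\nu n_\nu\le n''+\ln J_0+2\le n-2h-5$. Let $J$ be the first index with
$N_J>k$, and discard the later groups. For $\nu<J$, the minimum defining
$N_\nu^*$ is attained by its first entry. Therefore
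\begin{equation}
 N_{J-1}\le k<N_J,\qquad \sum_{\nu<J}\frac1{N_\nu}\le\frac1{\Phi_0}.
 \label{eq:sizes}
\end{equation}

\paragraph{The diagonal part.}
Let $C_1$ be a large absolute constant. It is chosen after the constants
denoted by $C$ and before $C_0$. Put
\[
 L=p+C_1(\log G+k\log k),\qquad
 \tau_\nu=\sum_{i<\nu}\frac L{N_i},\qquad
 \Lambda_\nu=2^{\lceil\tau_\nu\rceil}.
\]
Since $\Phi_0\le n$, condition \eqref{eq:range} implies
$L\le\Phi_0(\log G-71\log W)$. Together with \eqref{eq:sizes} and
$L\ge C_1k\log k$, this gives
\begin{equation}
 \Lambda_1=1,\qquad \Lambda_{\nu+1}\ge W^5\Lambda_\nu,\qquad
 \Lambda_J\le GW^{-70}.
 \label{eq:scales}
\end{equation}
Group $\nu\le J$ consists of the diagonal entries $i^2\Lambda_\nu$ with
$1\le i\le n_\nu$. We call these coordinates \emph{active}. If an active
coordinate $m$ has diagonal entry $\lambda_m$, let $b(m)$ be the power of two
with $1/4<\lambda_mb(m)^2\le1$. Any coordinates needed to complete the order
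$n$ receive the diagonal entry $1$ and the right-hand side $0$. They remain
zero, and we omit them from the analysis.

\paragraph{The auxiliary block.}
Its coordinates are ordered as
\[
 t,\ o,\ f_1,\ f_1',\ \ldots,\ f_h,\ f_h',\ w,\ w',\ g,
\]
and its quadratic form is
\begin{equation}
\begin{aligned}
 &\mu o^2+\sum_{i=1}^h\mu2^{h-i}(f_i-o)^2+2\mu\sum_{i=1}^h(f_i')^2
 +\mu g^2+2\mu\bigl(t^2+w^2+(w')^2\bigr)\\
 &\qquad+2\mu W^{-3}g\sum_{i=1}^h(f_i-f_i')+cu\,t(w+w')
 +2c(w-w')(f_1-f_2).
\end{aligned}
\label{eq:form}
\end{equation}
Every nonzero entry of the block is a signed power of two. In particular, the
diagonal entry at $o$ is $\mu2^h=W^{51}$. The last term of \eqref{eq:form} is
bounded in modulus by
\[
 \mu\bigl(w^2+(w')^2\bigr)+4W^{50}\bigl((f_1-o)^2+(f_2-o)^2\bigr).
\]
After this is subtracted, every square in the first line of \eqref{eq:form}
retains a coefficient of at least $\mu$. On a unit vector, these squares sum
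to at least $\mu/(2h+1)\ge\mu/n$. The other two cross terms contribute at
most $\mu W^{-3}\sqrt n+cu\le\mu/(2n)$. Thus $A$ is positive definite, and
\begin{equation}
 \lambda_{\min}(A)\ge W^{-8},\qquad \|A\|\le W^{52}\Lambda_J,\qquad
 \kappa_2(A)\le G.
 \label{eq:cond}
\end{equation}

Let $\mathcal S$ be the subspace of vectors for which $o$ and all $f_i,f_i'$
have a common value $s$, while $g=W^3s$ and $w'=w$. Rounded vector updates
preserve $\mathcal S$, because rounding commutes with multiplication by
$W^3$. Complete the definition of $b\in\mathcal S$ by
\[
 s=\mu(1-u),\qquad t=\mu(1+2u),\qquad w=\mu.
\]

On $\mathcal S$, the rounded product imitates a diagonal matrix. Put
$\widetilde\mu=2\mu+cu$. Let $D=\diag(\lambda_l)$ agree with $A$ on the
active coordinates. Give it the entry $\widetilde\mu$ at $t$, the entry
$2\mu$ at $w$ and $w'$, and the entry $\mu$ at the other auxiliary
coordinates. Let $\widetilde D$ be obtained from $D$ by changing the entries
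at $w$ and $w'$ to $\widetilde\mu$. The construction gives
\begin{equation}
 b^T\widetilde Db\le n,\qquad b^TD^{-1}b\le n,\qquad
 |\lambda_m-\lambda_l|\ge\frac{\max\{\lambda_m,\lambda_l\}}n
 \quad(m\text{ active},\ l\ne m).
 \label{eq:data}
\end{equation}

\begin{lemma}[The rounded products]
\label{lem:product}
The vector $\fl(Ab)$ lies in $\mathcal S$ and equals $\widetilde Db$ up to
componentwise relative errors $O(u)$. If $v\in\mathcal S\cap\F^n$ satisfies
\begin{equation}
 0<t<s,\qquad |w-t|\le t/G,
 \label{eq:cone}
\end{equation}
then $\fl(Av)$ lies in $\mathcal S$ and equals $Dv$ up to componentwise
relative errors $O(u)$.
\end{lemma}

\begin{proof}
An active row involves one rounding. Rows $o$, $f_i$, $f_i'$, and $g$ are
exact on $\mathcal S\cap\F^n$, for the following reasons. The partial sums in
row $o$ are $\mu2^hs,\mu2^{h-1}s,\ldots,\mu s$. In row $f_i$, the first two
terms cancel, the terms $\pm cw$ cancel if they are present, and the last
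term is $\mu s$. Row $f_i'$ computes $2\mu s-\mu s$. In row $g$, consecutive
terms cancel until the diagonal term $\mu g$ is added.

Row $t$ adds the positive terms $2\mu t$, $cuw/2$, and $cuw/2$. Since
$cu|w-t|\le u\mu t$ in both cases, the result is $\widetilde\mu t(1+O(u))$.

Rows $w$ and $w'$ add $cut/2$, $\pm cs$, $\mp cs$, and $2\mu w$, in this
order. The neighbors of $cs$ in $\F$ are at distance at least $ucs$. Under
\eqref{eq:cone}, the first sum therefore rounds to $\pm cs$, and both rows
return $2\mu w$. For the vector $b$, the first sums are
\[
 c\mu(1-u/2+u^2)\qquad\text{and}\qquad-c\mu(1-3u/2-u^2).
\]
They round to $c\mu$ and $-c\mu(1-2u)$. The next partial sum is $c\mu u$ in
both rows, so both return $\fl(\widetilde\mu w)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We prove the following statement by induction on $j\le k$.
\begin{quote}
For $i\le j$, the vectors $r_i$, $p_i$, and $x_i$ lie in $\mathcal S$, we
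have $r_i(o)\ge2\mu/3$, and all roots of $\pi_i$ are at least $W^{-4}$. For
$1\le i\le j$, the vector $p_i$ satisfies \eqref{eq:cone}.
\end{quote}
It holds for $j=0$. Assume it for some $j<k$. By Lemma~\ref{lem:product},
Lemma~\ref{lem:local} applies through index $j$ with $B=D$. We consider the
sequence of states
\begin{equation}
 (r_0,y_0),\ (r_1,y_0),\ (r_1,y_1),\ \ldots,\ (r_{j+1},y_j).
 \label{eq:states}
\end{equation}

\paragraph{Step 1: the errors are componentwise.}
All terms in the computed inner products are nonnegative, so these inner
products have relative errors $O(nu)$. It follows that
$\alpha_i=(1+O(nu))/(y_i^TDy_i)$ and that the transitions in
\eqref{eq:states} have the form
\begin{equation}
\begin{aligned}
 r_{i+1}(l)&=(1+O(nu))\bigl[(1+O(nu))\,r_i(l)-\alpha_i\lambda_ly_i(l)\bigr],\\
 y_{i+1}(l)&=(1+O(nu))\bigl[(1+O(nu))\,y_i(l)+r_{i+1}(l)/\rho_{i+1}^2\bigr].
\end{aligned}
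\label{eq:relative}
\end{equation}
In the first transition, $\widetilde D$ replaces $D$. The relative error in
$\alpha_i$ can be moved into the other two factors. Each transition is thus
an exact half-step, preceded and followed by a componentwise scaling with
factors $1+O(nu)$.

Alternatively, fix a coordinate $l$. Divide $r_i(l)$ and $y_i(l)$ by the
products of the factors that have multiplied them in \eqref{eq:relative}. The
resulting numbers obey the exact recurrence
\begin{equation}
 \widehat r_0=b(l),\quad \widehat y_{-1}=0,\qquad
 \widehat y_i=\widehat y_{i-1}+\widehat r_i/\widehat\rho_i^{\,2},\qquad
 \widehat r_{i+1}=\widehat r_i-\widehat\alpha_i\lambda_l\widehat y_i,
 \label{eq:scalar}
\end{equation}
where each quantity with a hat is $1+\Os$ times the original one. The
difference between $\widetilde D$ and $D$ is included in $\widehat\alpha_0$.
Hence
\begin{equation}
 r_i(l)=(1+\Os)\,\pi_i^{(l)}(\lambda_l)\,b(l)\qquad(i\le j+1),
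 \label{eq:track}
\end{equation}
where $\pi_i^{(l)}$ is defined by \eqref{eq:poly} with the modified
coefficients. As observed in Section~\ref{sec:model}, its roots are those of
$\pi_i$ multiplied by factors $1+\Os$.

\paragraph{Step 2: the conserved quantities stay away from zero.}
For all coordinates $l$ and $l'$, every state in \eqref{eq:states} satisfies
\begin{equation}
 |r(l)y(l')|\le4k\max\bigl\{1,\sqrt{\lambda_l/\lambda_{l'}}\bigr\}.
 \label{eq:cross}
\end{equation}
Indeed, the left side is initially at most one. The first map in
\eqref{eq:half} changes it by at most $\sqrt{\lambda_l/\lambda_{l'}}$, and the
second by at most one. There are fewer than $2k$ half-steps, and all errors
contribute $\Os$. The bound also covers the intermediate scaled states.

Fix an active coordinate $m$. By \eqref{eq:data} and \eqref{eq:cross}, each
of the $O(n)$ monomials in \eqref{eq:Iexp}, including its coefficient, is
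$O(nk^2)$. One componentwise scaling therefore changes $I_m^\pm$ by
$O(n^3k^2u)$. This bound does not involve $G$. It holds equally for the
functions $\widetilde I_m^\pm$ formed with $\widetilde D$.

Lemma~\ref{lem:conserved} for $\widetilde D$ now gives
$\widetilde I_m^-(r_1,y_0)=O(n^3k^2u)$. The functions $I_m^-$ and
$\widetilde I_m^-$ differ only in the terms $l=w,w'$ of \eqref{eq:I}. For
these coordinates,
\[
 r_1(m)y_0(l)-r_1(l)y_0(m)
 =\frac{\mu\,b(m)(\widetilde\mu-\lambda_m)}{b^T\widetilde Db}+\Os.
\]
Consequently, at the state $(r_1,y_0)$,
\[
 \widetilde I_m^--I_m^-
 =\frac{2cu\mu^2\lambda_mb(m)^2}{(b^T\widetilde Db)^2}\cdot
 \frac{\lambda_m-\widetilde\mu}{\lambda_m-2\mu}+u\,\Os
 \ge\frac{W^8u}4.
\]
All later half-steps use $D$. By Lemma~\ref{lem:conserved}, only the scalings
change the value of $I_m^\pm$, with the sign alternating along
\eqref{eq:states}. Their total effect is $O(n^3k^3u)=O(W^6u)$. Thus
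$|I_m^\pm|\ge u$ at every state after the first. On the other hand,
\eqref{eq:I} and Lemma~\ref{lem:local} give
$|I_m^\pm|\le G^C(r(m)^2+y(m)^2)$. Since also $b(m)\ge G^{-1}$, every state in
\eqref{eq:states} satisfies
\begin{equation}
 r(m)^2+y(m)^2\ge G^{-C}u.
 \label{eq:floor}
\end{equation}

\paragraph{Step 3: counting roots.}
For $l=m$, the half-steps of \eqref{eq:scalar} are triangular matrices with
unit diagonal and norm at most $G^C$. Replace $\lambda_m$ in these matrices by
$\lambda_m(1+\mathrm i\zeta)$, where $\mathrm i^2=-1$. By \eqref{eq:floor} and
Lemma~\ref{lem:transfer}, there is a number $\zeta=G^{-C}u$ for which
\begin{equation}
 \bigl|\pi_{j+1}^{(m)}\bigl(\lambda_m(1+\mathrm i\zeta)\bigr)\bigr|\le G^C.
 \label{eq:complex}
\end{equation}
Call a root $\theta$ of $\pi_{j+1}$ \emph{close} to $\lambda_m$ if
$|\theta-\lambda_m|\le\lambda_m/(4n)$, and let $d_m$ be the number of close
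roots. By \eqref{eq:data}, no root is close to two active eigenvalues. If
$\widehat\theta$ is the root of $\pi_{j+1}^{(m)}$ corresponding to $\theta$,
then
\[
 \left|1-\frac{\lambda_m(1+\mathrm i\zeta)}{\widehat\theta}\right|
 \ge\max\Bigl\{1,\frac{\lambda_m}\theta\Bigr\}\cdot
 \begin{cases}\zeta/2&\text{if $\theta$ is close to $\lambda_m$},\\
 1/(7n)&\text{otherwise}.\end{cases}
\]
Taking logarithms in \eqref{eq:complex} gives
\begin{equation}
 \sum_{\theta<\lambda_m}\log\frac{\lambda_m}\theta
 \le d_m(p+C\log G)+C(\log G+k\log k).
 \label{eq:count}
\end{equation}

We claim that $\pi_{j+1}$ has fewer than $n_1$ roots in $(0,W^4]$. Suppose
otherwise. We show by induction on $\nu\ge2$ that $d_m\ge\nu$ throughout
group $\nu$. Let $1\le\nu<J$, and assume this for the groups
$2,\ldots,\nu$. By \eqref{eq:scales}, we can select disjoint sets of roots,
one for each $i\le\nu$, such that set $i$ contains $in_i$ roots not exceeding
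$W^4\Lambda_i$. For $m$ in group $\nu+1$, the left side of \eqref{eq:count} is
then at least
\[
 \sum_{i\le\nu}in_i(\tau_{\nu+1}-\tau_i-1-4\log W)
 \ge\sum_{i\le\nu}N_i(\tau_{i+1}-\tau_i)-Ck\log k
 =\nu L-Ck\log k.
\]
For large $C_1$, this is incompatible with $d_m\le\nu$. The induction is
complete, and it gives $\pi_{j+1}$ at least $N_J>k$ roots. This contradiction
proves the claim.

\paragraph{Step 4: the smallest root.}
Let $\theta_1$ be the smallest root of $\pi_{j+1}$. To prove
$\theta_1\ge W^{-4}$, we may assume $\theta_1\le W^4$. Write
\[
 \pi_{j+1}(z)=(1-z/\theta_1)\,\psi(z)\,\psi_1(z),\qquad\psi(0)=\psi_1(0)=1,
\]
where $\psi_1$ contains exactly the roots larger than $W^4$. By Step 3,
$\deg\psi<n_1$. The first group consists of the nodes $1^2,\ldots,n_1^2$. The
values at zero of their Lagrange basis polynomials have moduli
\[
 \prod_{l\ne i}\frac{l^2}{|l^2-i^2|}
 =\frac{2(n_1!)^2}{(n_1-i)!\,(n_1+i)!}\le2.
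\]
If $\lambda_m$ maximizes $|\psi|$ over these nodes, then
$|\psi(\lambda_m)|\ge1/(2n)$. Lagrange interpolation also gives
$\psi(-\lambda_m)\le n(2n^2)^n|\psi(\lambda_m)|\le W^{3k}|\psi(\lambda_m)|$.

Use hats for the corresponding factors of $\pi_{j+1}^{(m)}$. Since the roots
are positive, the coefficients of $\psi$ alternate in sign, and those of
$\widehat\psi$ differ from them by factors $1+\Os$. The lower bound on $p$ in
\eqref{eq:range} therefore gives
\[
 |\widehat\psi(\lambda_m)-\psi(\lambda_m)|
 \le G^Cu\,\psi(-\lambda_m)\le\tfrac12|\psi(\lambda_m)|.
\]
Also, $\widehat\psi_1(\lambda_m)\ge1-2kn^2/W^4\ge1/2$. By \eqref{eq:energy}
and \eqref{eq:data}, we have
$r_{j+1}(m)^2\le\lambda_mE_{j+1}\le2n\lambda_m$. Since
$b(m)^2>1/(4\lambda_m)$ and $\lambda_m\le n^2$, equation \eqref{eq:track}
yields $|\pi_{j+1}^{(m)}(\lambda_m)|\le3n^{5/2}$. Combining these estimates,
we obtain $|1-\lambda_m/\widehat\theta_1|\le24n^{7/2}$. As $\lambda_m\ge1$,
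it follows that $\theta_1\ge W^{-4}$.

\paragraph{Step 5: the auxiliary coordinates.}
Each $\pi_i$ with $i\le j+1$ now has all its roots in $[W^{-4},\infty)$. On
$[0,3\mu]$ it is nonincreasing, takes values in $[3/4,1]$, and has derivative
of modulus at most $W^5$. For an auxiliary coordinate $l$, equation
\eqref{eq:track} thus becomes $r_i(l)=\pi_i(\lambda_l)b(l)+\Os$. In
particular, $r_{j+1}(o)\ge2\mu/3$, so $\rho_{j+1}\ge G^{-1}$. The last
relation in \eqref{eq:shears} then holds at index $j+1$ as well, and
\[
 y_{j+1}(l)=\chi_{j+1}(\lambda_l)b(l)+\Os.
\]
The vector $y_{j+1}$ therefore has $s=\mu\chi_{j+1}(\mu)+\Os$, while both $t$
and $w$ equal $\mu\chi_{j+1}(2\mu)+\Os$. The terms $i=0$ and $i=1$ in
\eqref{eq:poly} show that
\[
 \chi_{j+1}(2\mu)\ge\rho_0^{-2}\ge G^{-C},\qquad
 \chi_{j+1}(\mu)-\chi_{j+1}(2\mu)\ge\frac{\mu\alpha_0}{\rho_0^2\rho_1^2}
 \ge G^{-C}.
\]
Hence $y_{j+1}$ satisfies \eqref{eq:cone}, and so does its positive multiple
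$p_{j+1}$. The new vectors lie in $\mathcal S$ by Lemma~\ref{lem:product}.
This completes the induction on $j$.

\paragraph{Step 6: the backward error.}
Let $j\le k$. Since $x_j\in\mathcal S$, the exact vectors $Ax_j$ and $Dx_j$
agree at $o$. By \eqref{eq:energy},
\[
 \|b-Ax_j\|\ge r_j(o)-G^Cu\ge\mu/2.
\]
Equations \eqref{eq:shears}, \eqref{eq:energy}, and \eqref{eq:data} give
$\sum_{i<j}\alpha_i\le2n$ and $\|y_i\|\le2k/\mu$ for $i<j$. Thus
$\|x_j\|\le W^9$. Using $\|b\|\le\sqrt n$, \eqref{eq:cond}, and
\eqref{eq:scales}, we conclude that
\[
 \eta(x_j)\ge\frac{\mu/2}{2W^{61}\Lambda_J}>\frac1G.
\]
This proves Theorem~\ref{thm:lower}.\qed

\section{Precision as a function of the iteration budget}

Let $p_*(n,k,K,\varepsilon)$ be the least integer $p_0\ge2$ such that every
precision $p\ge p_0$ has the following property. For all symmetric positive
definite $A\in\F^{n\times n}$ with $\kappa_2(A)\le K$ and all nonzero
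$b\in\F^n$, the recurrence \eqref{eq:cg}, executed from $x_0=0$ in the
reference arithmetic, produces an iterate $x_j$ with $j\le k$ and
$\eta(x_j)\le\varepsilon$.

\begin{theorem}[The trade-off between bits and iterations]
\label{thm:main}
For $2\le n\le k$, $K\ge2$, and $0<\varepsilon\le1/2$,
\[
 p_*(n,k,K,\varepsilon)=\Phi(n,k)\log\min\{K,1/\varepsilon\}
 +O\bigl(\log k\,\log(K/\varepsilon)+k\log k\bigr).
\]
\end{theorem}

\begin{proof}
Put $G=\min\{K,1/\varepsilon\}$. Scaling $A$ and $b$ by powers of two
commutes with the computation and preserves $\eta$. We may therefore apply
Theorem~\ref{thm:upper}. Since $\Phi(n,k)\le n$, the first term in
\eqref{eq:upper} is at most $\Phi(n,k)\log G+n\log(90k)$. This proves the
upper bound.

If some integer satisfies \eqref{eq:range}, Theorem~\ref{thm:lower} shows that
$p_*$ exceeds the largest such integer. Otherwise,
$\Phi(n,k)\log G=O(\log k\log G+k\log k)$, and the lower bound follows from
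$p_*\ge0$.
\end{proof}

\begin{corollary}[Budgets proportional to the dimension]
\label{cor:linear}
Suppose that $n\to\infty$, $k\ge n$, $k/n\to x\in[1,\infty)$, and
$\log(1/\varepsilon)/\log n\to\infty$. If
$1/\varepsilon\le K\le\varepsilon^{-O(1)}$, then
\[
 p_*(n,k,K,\varepsilon)=\bigl(\varphi(x)+o(1)\bigr)\,n\log(1/\varepsilon).
\]
\end{corollary}

\begin{proof}
The error term in Theorem~\ref{thm:main} is $o(n\log(1/\varepsilon))$. On a
bounded interval, $\varphi$ is the maximum of finitely many linear functions,
so it is continuous.
\end{proof}

Evaluation of \eqref{eq:Phi} gives $\varphi(x)=2-x$ for
$1\le x\le(5-\sqrt3)/2$. In this range, each step beyond the $n$th saves
$\log(1/\varepsilon)$ bits to leading order. Later steps save less:
$\varphi(2)=2-\sqrt3$ is attained at $J=3$, and $\varphi(6)\approx0.081$ at
$J=14$. The maximizing $J$ is the largest number of roots charged to one
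eigenvalue in the extremal allocation. For large $x$, only indices $J>x$
contribute, and $H_J=\ln J+O(1)$. The choice $J=\lceil x\ln x\rceil$ then
shows that $\varphi(x)\sim(\ln x)^{-2}$.

A term of order $\log K$ must remain in Theorem~\ref{thm:main} even when $K$
is far larger than $1/\varepsilon$. This follows from Sinha's example of a
vanishing first denominator \cite[Proposition~5]{Sinha}. Beyond
$K=1/\varepsilon$, however, the condition number no longer enters the term
proportional to $n$.

\section{Conclusions}

One extremal problem for root multiplicities governs both the sufficient and
the necessary precision of CG. The enlarged symmetric model shows that the
algorithm does at least as well as this allocation of roots. The conserved
quantities show that, on suitable representable data, rounding to nearest
does no better to leading order.

Two limitations remain. For $k$ proportional to $n$, the error term
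$k\log k$ is negligible only when $\min\{K,1/\varepsilon\}$ grows faster than
every power of $n$. The leading constant for polynomially bounded condition
numbers is not determined here. In addition, the lower bound is a worst-case
statement for a specified evaluation order. It is compatible with the much
smaller precisions observed on particular test matrices in \cite{Sinha}.

\end{document}
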